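# A Phase Transition for Variance Reduction via Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging least-squares temporal difference (LSTD) solutions over batches from a replay buffer stabilizes policy evaluation in experiments, but existing guarantees show no strict gain. We determine when a gain exists, its size, and its price, when the number of features is proportional to the buffer size $n$. The answer depends on a critical batch size $k_*$, the sum of the inverse squared canonical correlations between the features and their temporal differences. With batches of size $k\ge k_*$, replay asymptotically returns the full-buffer LSTD solution. With $k<k_*$, it minimizes an explicit mixture of the projected Bellman error and the Bellman residual. It then multiplies the variance by at most $(n-k_*)/(n-k)$ if $n>k_*$, and it keeps the variance bounded if $n<k_*$, where that of LSTD diverges. We give the exact bias and variance, and reduce sampling with replacement to sampling without replacement. In the temporal-difference norm, replaying half of the buffer never increases the asymptotic mean squared error, and no smaller fraction has this property. Half-buffer replay is also minimax optimal within a factor $3+2\sqrt2$.

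## 1 Introduction

Experience replay trains an agent on batches drawn repeatedly from stored data (Lin 1992; Mnih et al. 2015). Han, Dai, and Zhu (2025) model it as a resampled $U$- or $V$-statistic: solve the LSTD equations on each of $B$ batches of size $k$, and average the solutions. They observe large reductions in variance. Their theorems, however, show only that replay is asymptotically no worse than using the buffer once. They fix the number of features $q$, and for sampling with replacement they need $k=o(n^{1/4})$, while their policy evaluation experiments take $k$ proportional to $n$. With $q$ fixed, subsample averaging of a regular estimator does not improve its first-order variance (Zou et al. 2021). It therefore remains to explain when and why replay is strictly better.

The closest results concern bagging with $q$ proportional to $n$. Ensembles of ridge and ridgeless regressions are equivalent to a single ridge regression (LeJeune, Javadi, and Baraniuk 2020; Du, Patil, and Kuchibhotla 2023; Patil and Du 2023). Without an explicit penalty, this effect appears only for $k<q$. Koriyama et al. (2024) find the risk of bagged convex M-estimators under isotropic Gaussian designs. LSTD falls outside these theories, because it solves a nonsymmetric system that can be nearly singular even when $k$ is much larger than $q$. Brellmann et al. (2024) study regularized LSTD with random features, without resampling and under a positive definiteness assumption on the empirical transition matrix.

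We solve the problem for $q<k<n$ in the proportional regime, allowing non-Gaussian features and nonlinear rewards. Table 1 summarizes the three phases.

| Regime | What replay computes | Variance relative to LSTD |
|---|---|---|
| $k_*\le k<n$ | LSTD | unchanged |
| $k<k_*<n$ | a mixture of LSTD and residual minimization | at most $(n-k_*)/(n-k)$ times as large |
| $k<n<k_*$ | the same kind of mixture | bounded, while that of LSTD diverges |

*Table 1: The phases of experience replay.*

Thus replay helps exactly when the individual batches are unstable. No batch minimizes the Bellman residual, yet the residual appears in the objective that their average minimizes.

That objective is known. It defines the k-class estimators of econometrics (Theil 1961) and the hybrid least-squares methods of Johns, Petrik, and Mahadevan (2009). Hansen (2017) shows that explicitly shrinking an instrumental variable estimator toward least squares can lower its risk in fixed dimension. Our contribution is that replay performs this shrinkage by itself, together with the threshold, the exact risk, and the half-buffer rule. The proofs use Hermitization (Girko 1984), leave-one-out deterministic equivalents (Silverstein and Bai 1995), and the Ward identity familiar from non-Hermitian random matrix theory (e.g., Alt, Erdős, and Krüger 2018).

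Section 2 sets up the problem. Section 3 states the results and their applications, Section 4 evaluates them on an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

**Learning Target.** The buffer $\mathcal D_n=\{Z_1,\dots,Z_n\}$ holds i.i.d. copies of $Z=(\phi,x,r)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$. For LSTD (Bradtke and Barto 1996), $\phi=\Phi(s)$, $x=\Phi(s)-\gamma\Phi(s')$, and $r$ is the reward. This is the framework of Han, Dai, and Zhu (2025) with $g(Z)=\phi x^\top$ and $f(Z)=\phi r$. Write $\|v\|_Q^2=v^\top Qv$ and
$$\Sigma_\phi=\mathbb E\phi\phi^\top,\quad \Sigma_x=\mathbb Exx^\top,\quad A=\mathbb E\phi x^\top,\quad H=A^\top\Sigma_\phi^{-1}A\preceq\Sigma_x.$$
The target is $\theta=A^{-1}\mathbb E[\phi r]$, and the noise level is $\sigma^2=\mathbb E(r-x^\top\theta)^2$. The risk in the temporal-difference norm is $\mathrm{Risk}(\hat\theta)=\mathbb E\|\hat\theta-\theta\|_{\Sigma_x}^2$.

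The single-sample Bellman residual and the projected Bellman error are
$$\mathcal B(\vartheta)=\mathbb E(r-x^\top\vartheta)^2,\qquad \mathcal P(\vartheta)=\big\|\mathbb E[\phi(r-x^\top\vartheta)]\big\|^2_{\Sigma_\phi^{-1}}=\|\vartheta-\theta\|_H^2.$$
For $\nu\ge0$, let $\theta_\nu$ minimize $\mathcal P+\nu\mathcal B$. Let $\check\theta_\nu$ be the same minimizer with all expectations replaced by buffer averages. Put $\sigma_\nu^2=\mathcal B(\theta_\nu)+\mathcal P(\theta_\nu)/\nu$, reading $0/0$ as $0$. Minimizing the quadratic gives
$$\theta_\nu-\theta=\nu(H+\nu\Sigma_x)^{-1}\mathbb E[x(r-x^\top\theta)],\qquad \|\theta_\nu-\theta\|_{\Sigma_x}^2\le\sigma^2-\sigma_\nu^2.\tag{1}$$

**Experience Replay.** Unpenalized LSTD need not have a variance. It is a just-identified instrumental variable estimator, and under nondegenerate Gaussian noise it has no finite mean (Kinal 1980). To compare variances we use a vanishing Tikhonov safeguard:
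$$h_k(Z_1^*,\dots,Z_k^*)=\mathop{\rm argmin}_{\vartheta}\ \Big\|\sum_{i=1}^k\big[g(Z_i^*)\vartheta-f(Z_i^*)\big]\Big\|^2+(n\eta)^2\|\vartheta\|^2.$$
The original estimator is $\tilde\theta_n=h_n(Z_1,\dots,Z_n)$. The replay estimators $\hat\theta_U$ and $\hat\theta_V$ average $h_k$ over $B$ independently drawn batches, sampled without and with replacement respectively. All three use the same $\eta$, which does not appear in our limiting formulas.

**Critical Batch Size.** Let $Hv_j=\rho_j^2\Sigma_xv_j$, with $v_1,\dots,v_q$ orthonormal for $\Sigma_x$. The numbers $\rho_j\in(0,1]$ are the uncentered canonical correlations of $\phi$ and $x$. Define
$$N(\nu)=\sum_{j=1}^q\frac{1+\nu}{\nu+\rho_j^2},\qquad k_*=N(0)=\sum_{j=1}^q\rho_j^{-2},\qquad \nu_k=\min\{\nu\ge0:N(\nu)\le k\}.$$
The function $N$ decreases from $k_*$ to $q$. For $k>q$ we have $N(\nu_k)=k\wedge k_*$, and $\nu_k>0$ exactly when $k<k_*$.

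**Assumption 1.** The law of $Z$ may depend on $n$. For constants $\delta>0$ and $C_m$:

1. $\delta n\le q\le(1-\delta)n$ and $\sigma\ge\delta$. The singular values of $\Sigma_\phi,\Sigma_x,A$ lie in $[\delta,1/\delta]$.
2. With $\xi=(\phi,x)$, for every $m\ge1$ and every deterministic matrix $Q$,
$$\|\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi\|_{L^m}\le C_m\|Q\|_F,\qquad \|r\|_{L^m}\le C_m.$$
3. $\eta\to0$ and $\eta\ge n^{-c_0}$, where $c_0>0$ is a small absolute constant.
4. The batch size is *admissible*. This means that $k$ (for $\hat\theta_U$) or $n(1-e^{-k/n})$ (for $\hat\theta_V$) lies in $[q+\delta n,(1-\delta)n]$.

The condition on $\xi$ holds for bounded linear images of independent standardized variables with bounded moments. By the Poincaré inequality, it also holds for $O(1)$-Lipschitz images of a standard Gaussian vector, which allows nonlinear features and dynamics. No model is assumed for $r$.

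For covariance matrices, $o(1)$ always refers to the trace norm. The limiting covariances below have trace of constant order, so this is the scale on which a comparison is informative.

## 3 Main Results

### 3.1 Theoretical Guarantees

Assumption 1 is in force throughout.

**Estimators without Experience Replay.** LSTD needs $k_*$ samples, rather than $q$, to become stable.

**Lemma 1.** *(a) If $n\ge k_*+\delta n$, then $\mathbb E\tilde\theta_n=\theta+o(1)$,*
$$\mathrm{Var}(\tilde\theta_n)=\frac{\sigma^2}{n-k_*}H^{-1}+o(1),\qquad \mathrm{Risk}(\tilde\theta_n)=\frac{\sigma^2k_*}{n-k_*}+o(1).$$
*(b) If $n\le k_*-\delta n$, then $\operatorname{tr}\mathrm{Var}(\tilde\theta_n)\asymp1/\eta\to\infty$.*

**Estimators with Experience Replay.** Theorems 1–4 assume $B\eta\to\infty$. The first identifies the estimator itself.

**Theorem 1 (What Replay Computes).** *If $k\ge k_*$, then $\mathbb E\|\hat\theta_U-\tilde\theta_n\|^2\to0$. If $k\le k_*-\delta n$, then $\|\hat\theta_U-\check\theta_{\mu_k}\|\to0$ in probability, where*
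$$\mu_k=\nu_k\left(\frac{n-k}{n-q+\nu_k(k-q)}\right)^2.$$

As $k$ falls from $k_*\wedge n$ toward $q$, the weight $\mu_k$ moves continuously from $0$ to $\infty$. The batch size therefore traces the whole path from LSTD to Bellman residual minimization.

The variance is described by a linear equation for a $2\times2$ matrix $\Omega_\nu$. Let $\circ$ be the entrywise product, and set
$$S=\begin{pmatrix}\sqrt\nu&1\\-1&\sqrt\nu\end{pmatrix},\quad P_j=\begin{pmatrix}1&\rho_j\\\rho_j&1\end{pmatrix},\quad \Omega_\nu^0=\begin{pmatrix}\mathcal P(\theta_\nu)/\nu&-\mathcal P(\theta_\nu)/\sqrt\nu\\-\mathcal P(\theta_\nu)/\sqrt\nu&\mathcal B(\theta_\nu)\end{pmatrix}.$$
The equation is
$$\Omega_\nu=\Omega_\nu^0+\sum_jK_j\circ P_j,\qquad K_j=\frac1n(S\circ P_j)^{-1}\big[(S\Omega_\nu S^\top)\circ P_j\big](S\circ P_j)^{-\top}.\tag{2}$$

**Theorem 2 (Variance Reduction for $U$-Statistics).** *For $\nu=\nu_k$, equation (2) has a unique solution, $\mathbb E\hat\theta_U=\theta_\nu+o(1)$, and $\mathrm{Var}(\hat\theta_U)=\mathcal V_k+o(1)$, where*
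$$\mathcal V_k=\sum_j(K_j)_{22}\,v_jv_j^\top\ \preceq\ \frac{\sigma_\nu^2(1+\nu)}{n-k\wedge k_*}(H+\nu\Sigma_x)^{-1}\ \preceq\ \frac{\sigma^2}{n-k\wedge k_*}H^{-1}.\tag{3}$$
*In particular, if $k<k_*\le(1-\delta)n$, then*
$$\mathrm{Var}(\hat\theta_U)\preceq\frac{n-k_*}{n-k}\,\mathrm{Var}(\tilde\theta_n)+o(1).$$
*If $k_*\ge(1+\delta)n$, then $\operatorname{tr}\mathrm{Var}(\hat\theta_U)/\operatorname{tr}\mathrm{Var}(\tilde\theta_n)=O(\eta)$.*

Sampling with replacement yields the same family of estimators.

**Theorem 3 (Variance Reduction for $V$-Statistics).** *For each admissible $k$ there is a deterministic integer $\ell$ with*
$$\frac{nk}{n+k}\le\ell\le\big\lceil n(1-e^{-k/n})\big\rceil$$
*such that $\hat\theta_V$ with batch size $k$ and $\hat\theta_U$ with batch size $\ell$ satisfy $\mathbb E\|\hat\theta_V-\hat\theta_U\|^2\to0$. The size $\ell$ is admissible, possibly for a smaller $\delta$, so Theorems 1 and 2 apply.*

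The lower endpoint is the correspondence found by second-order expansions in fixed dimension (Buja and Stuetzle 2006). The upper endpoint is essentially the number of distinct experiences in a batch.

The reduction in variance comes with the bias in (1). The next theorem shows when the exchange is favorable.

**Theorem 4 (The Half-Buffer Rule).**

*(a) If $k\ge n/2$, then for every reward law*
$$\mathrm{Risk}(\hat\theta_U)\le\sigma^2\frac{k\wedge k_*}{n-k\wedge k_*}+o(1).$$
*Hence $\mathrm{Risk}(\hat\theta_U)\le\mathrm{Risk}(\tilde\theta_n)+o(1)$ whenever $|n-k_*|\ge\delta n$, and the gain is bounded away from zero if also $k\le k_*-\delta n$. The comparison $\mathrm{Risk}(\hat\theta_V)\le\mathrm{Risk}(\tilde\theta_n)+o(1)$ holds likewise for the ordinary bootstrap, $k=n$.*

*(b) For every $p\in(0,1/2)$, there is an on-policy LSTD problem on which $k=\lfloor pn\rfloor$ gives $\liminf[\mathrm{Risk}(\hat\theta_U)-\mathrm{Risk}(\tilde\theta_n)]>0$.*

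*(c) Fix the law of $(\phi,x)$ and a level $\bar\sigma>0$. There is a class of reward laws with $\sigma\le\bar\sigma$, satisfying Assumption 1 uniformly, over which every estimator has worst-case risk at least*
$$\bar\sigma^2\,\frac{k_*}{(\sqrt n+\sqrt{k_*})^2}-o(1).$$
*The bound in (a) for $k=\lceil n/2\rceil$ is asymptotically at most $3+2\sqrt2$ times this quantity.*

*(d) Suppose $q+\delta n\le k_*\le(1-\delta)n$ and $\delta I\preceq Q\preceq I/\delta$. There are constants $\epsilon,c>0$ such that, for every reward law, $k=\lfloor k_*-\epsilon n\rfloor$ gives*
$$\mathbb E\|\hat\theta_U-\theta\|_Q^2\le\mathbb E\|\tilde\theta_n-\theta\|_Q^2-c+o(1).$$

Part (d) includes $Q=\Sigma_\phi$, the mean squared error of the fitted value function. Finally, our condition on the replay ratio is sharp.

**Proposition 1 (Replay Ratio).** *Let $\hat\theta_{U,\infty}$ be the average over all batches. Then $\mathbb E\|\hat\theta_U-\hat\theta_{U,\infty}\|^2=O(1/(B\eta))$. This order is exact if $k\le k_*-\delta n$, and it improves to $O(1/B)$ if $k\ge k_*+\delta n$. The same holds for $\hat\theta_V$, with $\ell$ in place of $k$.*

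### 3.2 Applications to Machine Learning Problems

**Policy Evaluation for MDP.** If $s$ and $s'$ have the same law, then
$$q\le k_*\le \frac{q}{1-\gamma^2}.$$
To see this, normalize $V=\Phi^\top\vartheta$ by $\mathbb EV(s)^2=1$ and put $\kappa=\mathbb EV(s)V(s')$. Then
$$\|\vartheta\|_H^2\ge(1-\gamma\kappa)^2\ge(1-\gamma^2)(1-2\gamma\kappa+\gamma^2)=(1-\gamma^2)\|\vartheta\|^2_{\Sigma_x}.$$
The example in Section 4 attains the upper bound. The range of batch sizes that reduce variance can thus grow linearly with the horizon.

**Policy Evaluation for Continuous-Time RL.** Apply the PDE-based method of Zhu (2024), with discount rate $\beta$ and linear features, to the stationary process $ds_t=-\lambda s_t\,dt+\sqrt{2\lambda}\,dB_t$ in $\mathbb R^q$. The first-order method has $x=\beta s_0-(s_1-s_0)/\Delta t$, so for small $\Delta t$,
$$k_*\approx\frac{2\lambda q}{(\beta+\lambda)^2\Delta t}.$$
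The second-order method weights two successive increments by $3/2$ and $-1/2$, which multiplies this value by $5/2$. Finer sampling and higher order both widen the regime in which replay helps.

**Kernel Regression.** For regression on a feature map, $x=\phi$ and $k_*=q$. The interval $(q,k_*)$ is empty, which is why this phase is absent from the regression literature.

## 4 Numerical Example

Let $s\sim N(0,I_q)$ and $s'=\gamma s+\sqrt{1-\gamma^2}\,z$, with $z\sim N(0,I_q)$ independent. Take $\Phi(s)=s$ and let the reward be the first coordinate of $s$. Then $\rho_j^2=1-\gamma^2$ for all $j$, and the risk is proportional to the mean squared value error. For $k\le k_*$, (1) and (3) give
$$\frac{\mathrm{Risk}(\hat\theta_U)}{\sigma^2}\le\frac{(1-k/k_*)^2}{\gamma^2}+\frac{k^2}{k_*(n-k)}+o(1).$$

| $n/q$ | 8 | 12 | 16 | 24 |
|---|---|---|---|---|
| No replay | $\infty$ | 5.00 | 1.67 | 0.71 |
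| Replay with $k=n/2$ | $\le0.80$ | $\le0.78$ | $\le0.85$ | 0.71 |

*Table 2: Limiting risk divided by $\sigma^2$ for $\gamma^2=0.9$, so that $k_*=10q$. The entries evaluate our formulas and are not simulations.*

## 5 Conclusion

In high dimension, replay changes LSTD only when batches are smaller than the critical size $k_*$. It then exchanges variance for an explicit bias toward the Bellman residual minimizer, and half-buffer batches make this exchange safely. Our analysis uses independent experiences, a rank-one $g$, concentrated features, and a vanishing safeguard. It does not cover tabular features or the low-dimensional Fourier features in the experiments of Han, Dai, and Zhu (2025). Those cases, the replay of whole trajectories, and the behavior of $\tilde\theta_n$ in the window $n\approx k_*$ are left for future work.

## References

Alt, J.; Erdős, L.; and Krüger, T. 2018. Local inhomogeneous circular law. *Ann. Appl. Probab.* 28.

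Bai, Z.; and Zhou, W. 2008. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Bradtke, S.; and Barto, A. 1996. Linear least-squares algorithms for temporal difference learning. *Mach. Learn.* 22.

Brellmann, D.; Berthier, E.; Filliat, D.; and Frehse, G. 2024. On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518.

Buja, A.; and Stuetzle, W. 2006. Observations on bagging. *Statist. Sinica* 16.

Chafaï, D.; and Tikhomirov, K. 2018. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170. arXiv:1509.02231.

Chen, R.; Gittens, A.; and Tropp, J. 2012. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1.

Du, J.-H.; Patil, P.; and Kuchibhotla, A. 2023. Subsample ridge ensembles: equivalences and generalized cross-validation. arXiv:2304.13016.

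Girko, V. 1984. Circular law. *Theory Probab. Appl.* 29.

Han, J.; Dai, X.; and Zhu, Y. 2025. Variance reduction via resampling and experience replay. arXiv:2502.00520.

Hansen, B. 2017. A Stein-like 2SLS estimator. *Econometric Rev.* 36.

Johns, J.; Petrik, M.; and Mahadevan, S. 2009. Hybrid least-squares algorithms for approximate policy evaluation. *Mach. Learn.* 76.

Kinal, T. 1980. The existence of moments of k-class estimators. *Econometrica* 48.

Koriyama, T.; Patil, P.; Du, J.-H.; Tan, K.; and Bellec, P. 2024. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

LeJeune, D.; Javadi, H.; and Baraniuk, R. 2020. The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Lin, L.-J. 1992. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Mach. Learn.* 8.

Mnih, V.; et al. 2015. Human-level control through deep reinforcement learning. *Nature* 518.

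Patil, P.; and Du, J.-H. 2023. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496.

Silverstein, J.; and Bai, Z. 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

Theil, H. 1961. *Economic Forecasts and Policy*, 2nd ed. North-Holland.

Zhu, Y. 2024. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv preprint.

Zou, T.; Li, X.; Liang, X.; and Wang, H. 2021. On the subbagging estimation for massive data. arXiv:2103.00631.

# Appendix

Appendix A writes each batch solution as a linear system governed by one complex number. Appendix B locates that number as $\eta\to0$. Appendix C computes means and covariances, and Appendix D proves the main results.

## A A Weighted Linear System

**Conventions.** The constants $c,C>0$ depend only on those in Assumption 1, and $\|\cdot\|_1$ is the trace norm. Write $X\prec a_n$, or $X=O_\prec(a_n)$, if for some absolute exponent $L$ and all $m,\epsilon>0$,
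$$(\mathbb E\|X\|^m)^{1/m}\le C_{m,\epsilon}\,n^\epsilon\eta^{-L}a_n,$$
uniformly in any sample indices. This relation respects sums, products, conditional expectations, and maxima over indices.

A deterministic quantity is *negligible* if it is $O_\prec(n^{-1/4})$, in trace norm for matrices. We write $\doteq$ for equality up to a negligible term. Only finitely many exponents $L$ occur, so we can choose $c_0$ to make every negligible term $O(\eta^2)$.

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. We treat the matrices $\alpha I+\beta J$ as complex numbers, with $J$ as the imaginary unit and transposition as conjugation. Set
$$\Xi=\frac1{\sqrt n}\begin{pmatrix}\phi&0\\0&x\end{pmatrix}\in\mathbb R^{2q\times2},\quad y=\frac1{\sqrt n}\binom0r,\quad \mathcal S(Q)=\mathbb E[\Xi^\top Q\Xi],\quad \mathcal T(X)=n\mathbb E[\Xi X\Xi^\top].$$
These expectations are over a fresh copy of $Z$. We have $\operatorname{tr}(Q\mathcal T(X))=n\operatorname{tr}(\mathcal S(Q)X)$, $\|\mathcal T(X)\|\le C\|X\|$, and $\|\mathcal S(Q)\|\le C\|Q\|_1/n$.

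For $Q,v\prec1$ independent of $Z_i$, Assumption 1 gives
$$\Xi_i\prec1,\qquad \Xi_i^\top v\prec n^{-1/2},\qquad \Xi_i^\top Q\Xi_i-\mathcal S(Q)\prec n^{-1/2}.\tag{4}$$
For independent positive semidefinite $d\times d$ matrices $X_i$, the $L^m$ norm of $\|\sum X_i\|$ is at most $2\|\sum\mathbb EX_i\|+C(m+\log d)\big\|\max_i\|X_i\|\big\|_{L^m}$ (Chen, Gittens, and Tropp 2012, Theorem A.1). Hence
$$\big\|[\Xi_1,\dots,\Xi_n]\big\|\prec1.\tag{5}$$

**Weights.** We first give the experiences i.i.d. multiplicities $w_i\sim W$, independent of the buffer. The three *schemes* are $W\sim\mathrm{Bernoulli}(k/n)$, $W\sim\mathrm{Poisson}(k/n)$, and $W\equiv1$. They correspond to $\hat\theta_U$, $\hat\theta_V$, and $\tilde\theta_n$.

Let $G=n^{-1}\sum w_i\phi_ix_i^\top$ and $D=\mathrm{diag}(\eta_1I_q,\eta_2I_q)$, where $\eta_1,\eta_2>0$ and $\eta_1\eta_2=\eta^2$. Define
$$M=D+\sum_iw_i\Xi_iJ\Xi_i^\top=\begin{pmatrix}\eta_1I&G\\-G^\top&\eta_2I\end{pmatrix},\qquad R=M^{-1},\qquad \psi=R\sum_iw_i\Xi_iJy_i.$$
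Block inversion gives
$$R_{11}=\eta_2(\eta^2+GG^\top)^{-1},\quad R_{22}=\eta_1(\eta^2+G^\top G)^{-1},\quad R_{21}=-R_{12}^\top=G^\top(\eta^2+GG^\top)^{-1}.$$
So the lower block of $\psi$ is the learning function $h$ evaluated on the weighted batch.

Choose $\eta_1/\eta_2$ so that the diagonal entries of $\Gamma=\mathcal S(\mathbb ER)$ agree. The matrices $GG^\top$ and $G^\top G$ have the same spectrum, and $\Sigma_\phi,\Sigma_x$ are well conditioned. Therefore $\eta_1\asymp\eta_2\asymp\eta$ and $\|R\|\le C/\eta$. We can now write
$$\Gamma=a-bJ,\qquad \chi=\Gamma J=b+aJ.$$
Since $\mathbb E\|G\|_F^2\le Cq$, Jensen's inequality gives $a\ge c\eta$. In particular, $|1+w\chi|\ge c\eta$ for all integers $w\ge0$. Define
$$T(w)=\frac w{1+w\chi},\quad t=\mathbb ET(W)=t_1-t_2J,\quad m_1=\mathbb E\frac W{|1+W\chi|^2},\quad m_2=\mathbb E|T(W)|^2.$$
Then $|T(w)|\le1/a$, and
$$t=m_1+m_2\bar\chi,\qquad t_1=m_1+m_2b,\qquad t_2=m_2a>0.\tag{6}$$
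The deterministic counterparts of $M,R,\psi$ are
$$\bar M=D+\mathcal T(Jt),\qquad \bar R=\bar M^{-1},\qquad \bar\psi=n\bar R\,\mathbb E[\Xi Jty].$$
The symmetric part of $\bar M$ is $Q_0=D+t_2\mathcal T(1)\succeq c\eta I$. Thus $\|\bar R\|\le C/\eta$, and we have the Ward identity
$$\bar R+\bar R^\top=2\bar R^\top Q_0\bar R.\tag{7}$$

A superscript $i$ means that $w_i$ is set to zero. Put $e_i=y_i-\Xi_i^\top\psi$ and $e_i^\circ=y_i-\Xi_i^\top\psi^i$. The linear system reads
$$D\psi=\sum_iw_i\Xi_iJe_i.\tag{8}$$

**Lemma 2.** *(i) $\psi\prec1$, the vectors $e_i,e_i^\circ,\psi-\psi^i$ are $O_\prec(n^{-1/2})$, and*
$$e_i=(1+w_i\chi)^{-1}e_i^\circ+O_\prec(n^{-1}).\tag{9}$$
*(ii) $\Gamma\doteq\mathcal S(\bar R)$.*

*(iii) The weights can be coupled, independently of the buffer, with a batch of exactly $k$ draws whose solution $\hat\psi$ satisfies $\hat\psi-\psi\prec n^{-1/4}$.*

*Proof.* (i) By (5), $\psi,\psi^i\prec1$, and then $e_i^\circ\prec n^{-1/2}$ by (4). Subtracting the two linear systems gives
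$$\psi-\psi^i=w_iR\,\Xi_iJe_i^\circ=w_iR^i\Xi_iJe_i.$$
The first equality gives the remaining size bounds. The second gives $e_i^\circ=(I+w_i\Gamma_iJ)e_i$, where $\Gamma_i=\Xi_i^\top R^i\Xi_i$.

Changing one pair $(Z_j,w_j)$ changes $R$ by a matrix of rank at most four and norm at most $C/\eta$. It therefore changes $\mathcal S(R)$ by $O(1/(n\eta))$. The bounded differences inequality and (4) give $\Gamma_i-\Gamma\prec n^{-1/2}$, and (9) follows.

(ii) The resolvent identity gives $\Xi_i^\top R^i=(I+w_i\Gamma_iJ)\Xi_i^\top R$. Hence, in trace norm,
$$w_i\Xi_iJ\Xi_i^\top R=\Xi_iJT(w_i)\Xi_i^\top R^i+O_\prec(n^{-1/2}).$$
The main term has mean $n^{-1}\mathcal T(Jt)\mathbb ER^i$, and $\|R-R^i\|_1\le C/\eta$. Summing over $i$ and using $MR=I$ gives $\|I-\bar M\,\mathbb ER\|_1\prec n^{1/2}$. Multiply by $\bar R$ and apply $\mathcal S$.

(iii) Given their sum, Bernoulli weights form a uniform subset and Poisson weights are multinomial. Add or delete $|\sum w_i-k|\prec n^{1/2}$ draws uniformly at random. The new weights $\hat w$ have the required law. Since $\max_i(w_i+\hat w_i)\prec1$, we get $\sum(\hat w_i-w_i)^2\prec n^{1/2}$. Now apply (5) and (i) to $\hat\psi-\psi=\hat R\sum(\hat w_i-w_i)\Xi_iJe_i$. ∎

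By (iii), it suffices to prove all results for i.i.d. weights.

## B Location of the Transition

We use canonical coordinates, in which $\Sigma_\phi=\Sigma_x=I$ and $A=\mathrm{diag}(\rho_j)$. The change of coordinates and its inverse are bounded, and $\rho_j\ge\delta^2$. In these coordinates $\mathcal T(X)$ is block diagonal with blocks $X\circ P_j$, and $n\mathcal S$ maps a block diagonal matrix with blocks $X_j$ to $\sum X_j\circ P_j$.

For bounded $\omega\ge0$, let $R_\omega=\mathcal T(\omega+J)^{-1}$. Its blocks are $(\omega+\rho_jJ)^{-1}$. It is thus bounded, boundedly invertible, and Lipschitz in $\omega$. Direct computation gives
$$(\omega+J)\mathcal S(R_\omega)=\frac{q+\omega(N(\omega^2)-q)J}n,\qquad (1+\omega^2)\,\mathcal S\big(R_\omega^\top\mathcal T(1)R_\omega\big)=\frac{N(\omega^2)}nI.\tag{10}$$

Define the *effective batch size* $k'=n|t|^2/m_2$. It equals $k$ for Bernoulli weights and $n$ for $W\equiv1$.

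**Lemma 3.** *For large $n$, we have $b>0$, $t_1\asymp m_2\asymp1$, $k'\ge q+cn$, and $\omega:=t_2/t_1\asymp a\le C$. Moreover,*
$$\|\bar R-R_\omega/t_1\|=O(\eta),\qquad t\chi=\frac{q+\omega(N(\omega^2)-q)J}n+O(\eta),\tag{11}$$
$$N(\omega^2)\le k'+O(n\eta),\qquad \omega\,|k'-N(\omega^2)|=O(n\eta),\tag{12}$$
*and $\omega^2=\nu_{\lceil k'\rceil}+o(1)$.*

*Proof.* **Step 1: $\chi$ is bounded.** Take the trace of $\bar M\bar R=I$ and use Lemma 2(ii):
$$\operatorname{Re}(t\chi)\doteq\frac qn-\frac{\operatorname{tr}(D\bar R)}{2n}\le\frac qn.$$
On the other hand,
$$t\chi=\mathbb P(W\ge1)-\mathbb E\frac{\mathbf 1\{W\ge1\}}{1+W\chi}.$$
We have $\mathbb P(W\ge1)\ge q/n+\delta$, and $|1+W\chi|\ge|\chi|-1$ when $W\ge1$. Hence $|\chi|\le C$. Since $\mathbb P(W=1)\ge c$, it follows that $m_2\ge m_1\ge c$.

**Step 2: $b>0$.** Put $D_1=\eta_1I+t_2\Sigma_\phi$ and $D_2=\eta_2I+t_2\Sigma_x$. Then
$$\bar R_{22}=(D_2+t_1^2A^\top D_1^{-1}A)^{-1},\qquad \bar R_{21}=t_1\bar R_{22}A^\top D_1^{-1}.$$
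Lemma 2(ii) gives $a\doteq n^{-1}\operatorname{tr}(\bar R_{22}\Sigma_x)$ and $b\doteq t_1\kappa$, where $\kappa=n^{-1}\operatorname{tr}(\bar R_{22}A^\top D_1^{-1}A)$. From $|t|\le C/\eta$ we get $\kappa\ge c\eta^4$.

Since $A^\top D_1^{-1}A\preceq\Sigma_x/t_2$ and $t_2=m_2a$, we have $m_2\kappa\le1$ up to a negligible term. By (6),
$$t_1(1-m_2\kappa)\doteq m_1\ge c.$$
If $1-m_2\kappa\le0$, the left side would be negligible. So $0<1-m_2\kappa\le1$ and $t_1\ge c$. Then $b/\kappa\doteq t_1$ shows that $b>0$.

Consequently $|T(w)|\le w$. This gives $t_1\asymp m_2\asymp1$ and $\omega\asymp a\le C$.

**Step 3: equations (11) and (12).** We have $\bar M=t_1\mathcal T(\omega+J)+D$, which gives the first part of (11). The second follows from $t\chi=t_1(\omega+J)\Gamma$, Lemma 2(ii), and (10).

By (6), $t\chi=(|t|^2-m_1t)/m_2$. Taking real parts gives $k'/n=q/n+m_1t_1/m_2+O(\eta)$, so $k'\ge q+cn$.

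Apply $\frac14\operatorname{tr}\mathcal S$ to (7). The left side becomes $a$, up to a negligible term. On the right, $D$ contributes a positive term of exact order $\eta$. By (10), $t_2\mathcal T(1)$ contributes $a[N(\omega^2)/k'+O(\eta)]$. Therefore
$$a\big[1-N(\omega^2)/k'+O(\eta)\big]\asymp\eta,$$
which implies (12).

**Step 4: solving (12).** Let $\ell=\lceil k'\rceil$ and $\nu=\omega^2$. Recall that $\ell-q\ge cn$, so $\nu_\ell$ is bounded. The function
$$(1+\nu)(N(\nu)-q)=\sum_j(1-\rho_j^2)\frac{1+\nu}{\nu+\rho_j^2}$$
is nonincreasing in $\nu$.

If $\nu<\nu_\ell$, then $N(\nu_\ell)=\ell$, and (12) gives $(1+\nu_\ell)(\ell-q)\le(1+\nu)(\ell-q+o(n))$. Hence $\nu_\ell-\nu=o(1)$.

If $\nu\ge\nu_\ell+\epsilon$ for a fixed $\epsilon>0$, then (12) gives $N(\nu)=\ell+o(n)$. Hence $(1+\nu)(\ell-q-o(n))\le(1+\nu_\ell)(\ell-q)$, which is impossible for large $n$. ∎

## C Means and Covariances

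Consider two weight vectors $w,w'$ on the same buffer. They are either independent, possibly from different schemes, or identical. In this section primes mark the quantities attached to $w'$. Define
$$K=\mathbb E(\psi'-\bar\psi')(\psi-\bar\psi)^\top,\qquad \bar\Omega=n\mathbb E(y-\Xi^\top\bar\psi')(y-\Xi^\top\bar\psi)^\top,\qquad \Omega=\bar\Omega+n\mathcal S(K).$$

**Lemma 4.** *We have $\mathbb E\psi\doteq\bar\psi$ and*
$$K\doteq\frac1n\bar R'\,\mathcal T(\Lambda)\,\bar R^\top,\qquad \Lambda=\mathbb E\big[JT'(w_1')\,\Omega\,(JT(w_1))^\top\big].\tag{13}$$

*Proof.* Let $F(v)=\mathbb E[\Xi Jt(y-\Xi^\top v)]$, with the expectation over a fresh experience, and let
$$\Delta_i=\Xi_iJT(w_i)e_i^\circ-F(\psi^i).$$
Integrating over $(Z_i,w_i,w_i')$ alone sends $\Delta_i$ to zero. By (8) and the definition of $\bar\psi$,
$$\bar M(\psi-\bar\psi)=\sum_i\big[w_i\Xi_iJe_i-F(\psi)\big]=\sum_i\Delta_i+O_\prec(n^{-1/2}).\tag{14}$$
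The second equality uses (9) together with (5), and $F(\psi)-F(\psi^i)\prec n^{-3/2}$. Taking expectations proves $\mathbb E\psi\doteq\bar\psi$.

Fix a deterministic $Q$ with $\|Q\|\le1$. For $i\ne j$, let $\Delta_i^j$ be $\Delta_i$ with $w_j$ set to zero. It does not depend on sample $j$ and is still centered in sample $i$. Integrating out $i$ or $j$ therefore shows that
$$\mathbb E\,\Delta_i^\top Q\Delta_j'=\mathbb E\,(\Delta_i-\Delta_i^j)^\top Q(\Delta_j'-\Delta_j'^{\,i}).$$
The vector $\psi^i-\psi^{ij}\prec n^{-1/2}$ is independent of $Z_i$. By (4),
$$\Delta_i-\Delta_i^j=\Big[\tfrac1n\mathcal T(Jt)-\Xi_iJT(w_i)\Xi_i^\top\Big](\psi^i-\psi^{ij})=\Xi_i\,O_\prec(n^{-1})+O_\prec(n^{-3/2}).$$
Also $\Xi_i^\top Q\Xi_j\prec n^{-1/2}$. Each term with $i\ne j$ is thus $O_\prec(n^{-5/2})$, and their sum is negligible.

For $i=j$, use $F(\psi^i)\prec n^{-1}$ and (4):
$$\Delta_i^\top Q\Delta_i'=(JT(w_i)e_i^\circ)^\top\,\mathcal S(Q)\,JT'(w_i')e_i'^\circ+O_\prec(n^{-3/2}).$$
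The weights $(w_i,w_i')$ are independent of $(e_i^\circ,e_i'^\circ)$. Lemma 2(i) and the formula for the means give $n\mathbb E[e_i'^\circ e_i^{\circ\top}]\doteq\Omega$. Hence, uniformly in $Q$,
$$\mathbb E\Big(\sum_i\Delta_i\Big)^\top Q\Big(\sum_j\Delta_j'\Big)\doteq\operatorname{tr}(\mathcal S(Q)\Lambda)=\frac1n\operatorname{tr}(Q\mathcal T(\Lambda)).$$
Equation (14) and the duality between operator and trace norms give (13). ∎

Write $\psi_\infty=\mathbb E[\psi\mid\mathcal D_n]$. Its lower block is the average over all batches.

**Lemma 5.** *Let $\nu$ be a bounded sequence with $N(\nu)\le(1-c)n$. Then (2) has a unique solution, with*
$$K_j\succeq0,\qquad \operatorname{tr}K_j=\frac{\sigma_\nu^2}{n-N(\nu)}\cdot\frac{1+\nu}{\nu+\rho_j^2}.\tag{15}$$
*For any scheme with $\omega^2=\nu+o(1)$, we have $\mathbb E\|\psi_\infty\|^2=O(1)$. The lower block of $\psi_\infty$ has mean $\theta_\nu+o(1)$ and variance $\sum_j(K_j)_{22}v_jv_j^\top+o(1)$. Any two such schemes satisfy $\mathbb E\|\psi_\infty-\psi_\infty'\|^2\to0$.*

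*Proof.* Recall that $S=\sqrt\nu+J$. By (11), $\bar\psi=(u,\vartheta)+o(1)$, where $v=(u,\vartheta)$ is the unique solution of $\mathbb E[\Xi S(y-\Xi^\top v)]=0$. With $\varepsilon=r-x^\top\vartheta$, this system is
$$\sqrt\nu\,\Sigma_\phi u=\mathbb E[\phi\varepsilon],\qquad A^\top u+\sqrt\nu\,\mathbb E[x\varepsilon]=0.\tag{16}$$
For $\nu=0$ its solution is $(0,\theta)$. For $\nu>0$, eliminating $u$ gives the first-order condition for $\mathcal P+\nu\mathcal B$. In both cases $\vartheta=\theta_\nu$, and the second moment matrix of $(-\phi^\top u,\varepsilon)$ is $\Omega_\nu^0$.

Take independent $w,w'$ from two such schemes, which may coincide. Then $K\doteq\mathrm{Cov}(\psi_\infty',\psi_\infty)$, $\bar\Omega=\Omega_\nu^0+o(1)$, and $\Lambda=Jt'\,\Omega\,(Jt)^\top$. Define
$$\mathcal L(X)=\frac1nR_{\sqrt\nu}\,\mathcal T(SXS^\top)\,R_{\sqrt\nu}^\top.$$
Equations (11) and (13) give
$$K=\mathcal L(\Omega)+o(1+\|\Omega\|),\qquad \Omega=\Omega_\nu^0+n\mathcal S\mathcal L(\Omega)+o(1+\|\Omega\|).\tag{17}$$

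Let $Y=\sqrt n\,\Xi_1^\top R_{\sqrt\nu}\,\Xi_2S$. Then $n\mathcal S\mathcal L(X)=\mathbb E[YXY^\top]$, and (10) gives $\mathbb EY^\top Y=(N(\nu)/n)I$. This map preserves positive semidefiniteness and multiplies traces by $N(\nu)/n$. Applying Cauchy–Schwarz to rank-one $X$ shows that it contracts the trace norm by the factor $N(\nu)/n\le1-c$.

In canonical coordinates, the second equation of (17) without its error term is (2). So (2) has a unique solution, which is positive semidefinite and has trace $n\sigma_\nu^2/(n-N(\nu))$. Since $S$ and $S\circ P_j$ are multiples of rotations, (15) follows.

The contraction and (17) also give $\Omega=\Omega_\nu+o(1)$ and $K=\mathcal L(\Omega_\nu)+o(1)$. The blocks of $\mathcal L(\Omega_\nu)$ are the $K_j$, which proves the variance formula. The two variances and the cross-covariance all equal $\mathcal L(\Omega_\nu)+o(1)$, and the means differ by $o(1)$. This proves the last claim. ∎

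**Lemma 6.** *The lower block $h$ of $\psi$ satisfies $\operatorname{tr}\mathrm{Var}(h)=O(1/\eta)$. This order is exact if $k'\le k_*-cn$, and it improves to $O(1)$ if $k'\ge k_*+cn$.*

*Proof.* Take $w'=w$. Then $\Lambda\succeq0$ and $\operatorname{tr}\Lambda=m_2\operatorname{tr}\Omega$. Multiply (13) by $Q_0$, take traces, and use (7) and Lemma 2(ii):
$$\operatorname{tr}(Q_0K)\doteq a\operatorname{tr}\Lambda=t_2\operatorname{tr}\bar\Omega+t_2\operatorname{tr}(\mathcal T(1)K).$$
Hence $\operatorname{tr}(DK)\doteq t_2\operatorname{tr}\bar\Omega$.

Let $\nu=\omega^2$. By (16), $\operatorname{tr}\bar\Omega=\sigma_\nu^2+o(1)$. The triangle inequality gives $\sigma\le(1+\sqrt\nu/\min_j\rho_j)\sigma_\nu$, so $\sigma_\nu\asymp1$. Thus $\operatorname{tr}K\asymp\omega/\eta$. Both upper bounds follow, since (12) gives $\omega=O(\eta)$ when $k'\ge k_*+cn$.

Now let $k'\le k_*-cn$. As $N$ is $Cn$-Lipschitz, (12) forces $\omega\ge c$. So $\operatorname{tr}\Lambda\asymp1/\eta$. By (11) and (13),
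$$\operatorname{tr}(\Sigma_x\mathrm{Var}(h))=\frac1{nt_1^2}\sum_j\frac{(\rho_j,\omega)(\Lambda\circ P_j)(\rho_j,\omega)^\top}{(\omega^2+\rho_j^2)^2}+O(1).$$
Here $\Lambda\circ P_j\succeq(1-\rho_j)\,\mathrm{diag}(\Lambda)$, and $\sum_j(1-\rho_j)\ge c(k_*-q)\ge cn$. The right side is therefore at least $c/\eta$. ∎

## D Proofs of Main Results

### D.1 Proof of Lemma 1

Take $W\equiv1$, so that $k'=n$ and $\psi_\infty=\psi$. Part (b) is Lemma 6. In part (a), Lemma 3 gives $\omega=o(1)$, so Lemma 5 applies with $\nu=0$. The solution of (2) is then
$$\Omega_0=\mathrm{diag}\Big(0,\frac{n\sigma^2}{n-k_*}\Big),\qquad K_j=\mathrm{diag}\Big(0,\frac{\sigma^2}{(n-k_*)\rho_j^2}\Big).$$
Finally, $\sum_j\rho_j^{-2}v_jv_j^\top=H^{-1}$. ∎

### D.2 Proof of Proposition 1

By Cauchy–Schwarz, $k'\le n\mathbb P(W\ge1)\le(1-\delta)n$ for both replay schemes. Lemmas 3 and 5 therefore show that the complete average has variance of bounded trace. The batches are independent given the buffer, so
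$$\mathbb E\|\hat\theta_U-\hat\theta_{U,\infty}\|^2=\frac1B\big[\operatorname{tr}\mathrm{Var}(h_k)-\operatorname{tr}\mathrm{Var}(\hat\theta_{U,\infty})\big],$$
and likewise for $\hat\theta_V$. Apply Lemma 6, with $\ell=\lceil k'\rceil$. ∎

Since $B\eta\to\infty$, we may from now on replace each replay estimator by the lower block of $\psi_\infty$.

### D.3 Proof of Theorem 1

If $k\ge k_*$, then $\omega=o(1)$ both for Bernoulli weights and for $W\equiv1$. The last claim of Lemma 5 gives the result.

Let $k\le k_*-\delta n$. Then $\nu_k\asymp1$, $\omega^2=\nu_k+o(1)$, and $N(\omega^2)=k+o(n)$. Write $\mathbb E_w$ for expectation given the buffer. Since $e_i^\circ$ does not depend on $w_i$, (9) gives
$$\mathbb E_we_i=(1-t\chi)\,\mathbb E_we_i^\circ+O_\prec(n^{-1}),\qquad \mathbb E_w[w_ie_i]=t\,\mathbb E_we_i^\circ+O_\prec(n^{-1}).$$
By (11), $|1-t\chi|\asymp1$. Put $\tau=t/(1-t\chi)=\tau_1-\tau_2J$, so that $\mathbb E_w[w_ie_i]=\tau\,\mathbb E_we_i+O_\prec(n^{-1})$. Averaging (8) and using (5) gives
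$$\sum_i\Xi_iJ\tau\,(y_i-\Xi_i^\top\psi_\infty)=D\psi_\infty+O_\prec(n^{-1/2})=o_{\mathbb P}(1).\tag{18}$$
By (11), up to a positive factor of order $1/n$ and an $o(1)$ error, $\tau$ equals
$$(1-\omega J)\big(n-q+\omega(k-q)J\big)=\big[n-q+\omega^2(k-q)\big]-\omega(n-k)J.$$
Thus $\tau_1\asymp\tau_2\asymp1$ and $\mu:=(\tau_2/\tau_1)^2=\mu_k+o(1)$.

Next, the empirical matrices $\hat\Sigma_\phi,\hat\Sigma_x$ are bounded below with probability tending to one. Chafaï and Tikhomirov (2018, Theorem 1.5 of the arXiv version) consider centered isotropic vectors $X$ with uniformly integrable squared marginals, such that $\mathbb P(\|PX\|^2\ge d+o(d))=o(1)$ uniformly over orthogonal projections $P$ of rank $d\to\infty$. They prove that the sample covariance satisfies $\mathbb E\lambda_{\min}\ge(1-\sqrt{q/n})^2-o(1)$. Assumption 1 implies these hypotheses after whitening and multiplying by a random sign. It also implies the Marchenko–Pastur law, which holds when quadratic forms with bounded matrices have variance $o(n^2)$ (Bai and Zhou 2008, Theorem 1.1). That law gives the matching upper bound on $\lambda_{\min}$ in probability. As $\lambda_{\min}$ is bounded in $L^2$, we conclude that $\lambda_{\min}=(1-\sqrt{q/n})^2+o_{\mathbb P}(1)$.

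The matrix $\sum_i\Xi_iJ\tau\Xi_i^\top$ has symmetric part $\tau_2\,\mathrm{diag}(\hat\Sigma_\phi,\hat\Sigma_x)$, so its inverse is $O_{\mathbb P}(1)$. By (18), $\psi_\infty$ is within $o_{\mathbb P}(1)$ of the solution of the empirical version of (16) with parameter $\mu$. The lower block of that solution is $\check\theta_\mu$.

It remains to replace $\mu$ by $\mu_k$. Differentiating the empirical first-order condition gives
$$\|\partial_\mu\check\theta_\mu\|^2_{\hat\Sigma_x}\le\mu^{-2}\hat{\mathcal B}(\check\theta_\mu)\le\mu^{-3}(1+\mu)\hat{\mathcal B}(0)=O_{\mathbb P}(1),$$
uniformly for $\mu\asymp1$. Hence $\check\theta_\mu-\check\theta_{\mu_k}=o_{\mathbb P}(1)$. ∎

### D.4 Proof of Theorem 2

For Bernoulli weights, Lemma 3 gives $\omega^2=\nu_k+o(1)$. Lemma 5 then gives the mean and the variance. The first inequality in (3) follows from $(K_j)_{22}\le\operatorname{tr}K_j$, (15), and
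$$\sum_j\frac{v_jv_j^\top}{\nu+\rho_j^2}=(H+\nu\Sigma_x)^{-1}.$$
The second follows from $\sigma_\nu\le\sigma$ and $H+\nu\Sigma_x\succeq(1+\nu)H$. Lemma 1 gives the two comparisons. ∎

### D.5 Proof of Theorem 3

Use Poisson weights with mean $p=k/n$, and set $\ell=\lceil k'\rceil$. We have shown that $q+cn\le k'\le n(1-e^{-p})$, so $\ell$ is admissible. By Lemma 3, this scheme and the $\mathrm{Bernoulli}(\ell/n)$ scheme both have $\omega^2=\nu_\ell+o(1)$. Lemma 5 gives their equivalence.

For the lower bound on $k'$, let $W^+=W+1$. The identity $\mathbb E[Wf(W)]=p\,\mathbb Ef(W^+)$ shows that the complex variable $\varphi=p/[t(1+W^+\chi)]$ satisfies
$$\mathbb E\varphi=1,\qquad \mathbb E[W^+|\varphi|^2]=\frac{pm_2}{|t|^2}=\frac k{k'}.$$
Let $d=\varphi-1$. Since $(W^++1/\chi)\varphi$ is constant and $\mathbb Ed=0$, we get $\mathbb E[W^+\bar d\varphi]=-\chi^{-1}\mathbb E|d|^2$. This has nonpositive real part because $b>0$. Hence
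$$1+p=\mathbb E[W^+|\varphi-d|^2]\ge\mathbb E[W^+|\varphi|^2]=k/k',$$
which gives $k'\ge nk/(n+k)$. ∎

### D.6 Proof of Theorem 4

**(a)** For $k\ge k_*$, use Theorem 1 and Lemma 1. For $k<k_*$, equations (1) and (3) give
$$\mathrm{Risk}(\hat\theta_U)\le(\sigma^2-\sigma_\nu^2)+\frac k{n-k}\sigma_\nu^2+o(1).$$
If $k\ge n/2$, this is at most $\sigma^2k/(n-k)+o(1)$. Lemma 1 gives the comparison with $\tilde\theta_n$. For the bootstrap, Theorem 3 gives $\ell\ge n/2$.

**(b)** Let $q/n\to\alpha$, where $p/2<\alpha<\min(p,1/4)$. Use the example of Section 4, but redraw all coordinates of $s'$ except the first independently from $N(0,1)$. Then $\rho_1^2=1-\gamma^2$, and $\rho_j^{-2}=1+\gamma^2$ for $j\ge2$. For $\gamma$ near one,
$$\frac{k_*}n\to\alpha(1+\gamma^2)\in(p,2\alpha),\qquad \nu_k\to\nu=\frac{\alpha-p/(1+\gamma^2)}{p-\alpha}.$$
By Lemma 1, the limiting risk of $\tilde\theta_n$ is at most $\sigma^2\cdot2\alpha/(1-2\alpha)$, and $2\alpha/(1-2\alpha)<1$. By (1), the squared bias of $\hat\theta_U$ tends to
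$$\sigma^2\,\frac{\gamma^2\nu^2}{(\nu+1-\gamma^2)^2}.$$
As $\gamma\uparrow1$, $\nu$ stays bounded away from zero and this fraction tends to one. Any fixed $\gamma$ close enough to one proves the claim.

**(c)** Let $\alpha=\sqrt n/(\sqrt n+\sqrt{k_*})$. With $z$ an independent standard normal variable, consider the rewards
$$r=\phi^\top\Sigma_\phi^{-1}A\theta+\sqrt\alpha\,\bar\sigma z,\qquad \|\theta\|_{\Sigma_x}^2\le(1-\alpha)\bar\sigma^2.$$
The target is $\theta$, and $\sigma^2=\alpha\bar\sigma^2+\|\theta\|^2_{\Sigma_x-H}\in[\alpha\bar\sigma^2,\bar\sigma^2]$. Assumption 1 holds uniformly over this class.

Fix $\epsilon\in(0,1)$. Give $\theta$ the prior $N(0,\lambda H^{-1})$, with $\lambda=(1-\epsilon)(1-\alpha)\bar\sigma^2/k_*$. The posterior is Gaussian, and its precision matrix has mean $[1/\lambda+n/(\alpha\bar\sigma^2)]H$. By convexity of the matrix inverse, the Bayes risk is at least
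$$\frac{k_*}{1/\lambda+n/(\alpha\bar\sigma^2)}\ge(1-\epsilon)\frac{\bar\sigma^2k_*}{(\sqrt n+\sqrt{k_*})^2}.$$

Under the prior, $\|\theta\|_{\Sigma_x}^2$ has mean $(1-\epsilon)(1-\alpha)\bar\sigma^2$ and variance $O(1/n)$. Projecting an estimator onto the parameter ball does not increase its loss on the ball. After this projection, parameters outside the ball contribute $o(1)$ to its Bayes risk. Letting $\epsilon\downarrow0$ proves the lower bound.

Put $u=k_*/n$. For $k=\lceil n/2\rceil$, the ratio of the upper bound to the lower bound is asymptotically $(1+\sqrt u)/(1-\sqrt u)$ if $u\le1/2$, and $(1+1/\sqrt u)^2$ if $u\ge1/2$. Both are at most $3+2\sqrt2$.

**(d)** For small $\epsilon$, the batch size is admissible. We have
$$k_*-N(\nu)=\sum_j\frac{\nu(1-\rho_j^2)}{\rho_j^2(\nu+\rho_j^2)}\ge\frac\nu{1+\nu}(k_*-q),$$
so $\nu_k\le C\epsilon$. By (1), the squared bias in the $Q$-norm is at most $C\epsilon^2+o(1)$. By Theorem 2 and Lemma 1, the variance in that norm falls by at least
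$$\frac{k_*-k}{n-k}\operatorname{tr}\big(Q\,\mathrm{Var}(\tilde\theta_n)\big)-o(1)\ge c\epsilon-o(1).$$
Choosing $\epsilon$ with $C\epsilon^2\le c\epsilon/2$ completes the proof. ∎
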